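# Minimax Optimal ALADIN for a Given Coupling and Known Curvature Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines the best linear rate of decomposition methods for separable convex problems with a given affine coupling. Each objective has known, matrix-valued curvature bounds. Together, these bounds must give strong convexity along the feasible set and smoothness along its normals. It is shown that the optimal rate per communication round is $\rho=(\sqrt{\kappa^\star}-1)/(\sqrt{\kappa^\star}+1)$, where $\kappa^\star$ is the smallest condition number that one explicit matrix attains under block diagonal scaling. A variant of ALADIN with constant matrices reduces a primal-dual error norm by the factor $\rho^K$ in $K$ rounds. If the variables are vectors of sufficiently high dimension, no method can guarantee more, even if it is randomized, sends unlimited messages, and makes exponentially many local proximal queries per round. Case studies give a test for the optimality of standard convex ALADIN and a majority threshold for consensus problems. They also show that $\kappa^\star$ can be of the order of the square of the best bound obtainable by splitting the agents into two groups.

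## 1 Introduction

Dual decomposition, the Alternating Direction Method of Multipliers (ADMM) [3], and the Augmented Lagrangian based Alternating Direction Inexact Newton method (ALADIN) [11] all proceed in rounds. In each round, the agents solve decoupled subproblems, and a coordination step combines their results. Since coordination requires communication, the number of rounds is the usual measure of cost.

Houska, Kouzoupis, Jiang, and Diehl [12] analyze a derivative-free ALADIN variant for convex problems. Their tutorial example has two agents with curvatures $q_1,q_2$ and a common scaling $H$. Its convergence rate is the geometric mean of the two relative errors $|q_i-H|/(q_i+H)$. Thus, good knowledge of one agent compensates for complete ignorance about the other. It is not clear from this example how far the compensation extends when many agents are coupled by a general matrix, or whether another method could make better use of it.

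Upper bounds on such rates are available from the theory of Peaceman–Rachford and Douglas–Rachford splitting [13]. Giselsson and Boyd [10] give rates for the case that one of two functions is smooth and strongly convex, and select metrics by minimizing a condition number. Briceño-Arias and Roldán [4] improve the rate for two functions with scalar curvature bounds by moving strong convexity and smoothness from one function to the other; see also [5]. These rates are tight for the algorithms in question, which does not exclude faster algorithms.

Lower bounds for whole classes of distributed methods have been obtained for consensus problems by Arjevani and Shamir [1], who allow unlimited local computation under a span assumption, and by Scaman et al. [19]. Coupled affine constraints on networks are treated in [23,24], where products with the constraint matrices are counted, too. These bounds hold up to constant factors, and they concern either consensus or a worst-case constraint matrix. Exact bounds are known for a single oracle, namely, for smooth strongly convex minimization [7] and for fixed point problems [16].

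The goal of this paper is to find the exact optimal rate as a function of the actual coupling matrix and of the individual curvature bounds, for any number of agents.

### 1.1 Contribution

Section 2 introduces the problem class, the number $\kappa^\star$, and an ALADIN variant that uses different matrices in its decoupled and coupled steps. Theorem 1 bounds its rate. This bound is the estimate from [10], applied after a matrix-valued, $N$-agent version of the curvature transfer in [4].

The main contribution is the matching lower bound in Theorem 2. It holds for every coupling that satisfies Assumption 1 and for every number of rounds, including the constant, provided that the dimension is large. Its proof converts the optimality conditions of the scaling problem into a hard instance. Section 4 derives consequences for uniformly conditioned problems, for consensus, and for lower bounds that use only two groups of agents.

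### 1.2 Notation

Variables are matrices with $d$ columns, on which the problem matrices act from the left. The case $d=1$ is the setting of [12], and general $d$ replaces each scalar variable by a vector in $\mathbb R^d$. We write $\langle x,y\rangle=\operatorname{tr}(x^\mathsf Ty)$, $\|x\|^2=\langle x,x\rangle$, and $\|x\|_Q^2=\langle x,Qx\rangle$. Block structure refers to the partition $n=n_1+\dots+n_N$, and $X_i$ is the $i$-th block row of $X$, or its $i$-th diagonal block if $X$ is block diagonal. The convex conjugate of $h$ is $h^*$. Optimal solutions carry the symbol $\star$.

## 2 ALADIN with two matrices

We consider the problem
$$
\min_x\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad Ax=\sum_{i=1}^N A_ix_i=b\ \mid\ \lambda \tag{1}
$$
with $x_i\in\mathbb R^{n_i\times d}$ and $A_i\in\mathbb R^{m\times n_i}$. The prior knowledge about agent $i$ consists of two positive semi-definite matrices $\Sigma_i,\Gamma_i\in\mathbb R^{n_i\times n_i}$. We assume that $f_i$ belongs to the class $\mathcal F_i$ of functions
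$$
f_i=\tfrac12\|\cdot\|_{\Sigma_i}^2+h_i,\qquad h_i^*=\varphi_i^*+\tfrac12\|\cdot\|^2_{\Gamma_i}, \tag{2}
$$
where $h_i$ and $\varphi_i$ are closed, proper, and convex. If $\Gamma_i\succ0$, this says that $f_i$ is differentiable with curvature between $\Sigma_i$ and $\Sigma_i+\Gamma_i^{-1}$. If $\Gamma_i=0$, then $f_i$ may be non-smooth and may contain constraints. Let $\Sigma$ and $\Gamma$ be the associated block diagonal matrices. We call $(A,\Sigma,\Gamma)$ the *structure* of (1).

**Assumption 1** *The matrix $A$ has full row rank, $\Sigma$ is positive definite on $\ker A$, and $\Gamma$ is positive definite on $\operatorname{range}A^\mathsf T$.*

Notice that no individual agent needs to be both smooth and strongly convex. Let the columns of $Z$ be a basis of $\ker A$, and define
$$
S=Z(Z^\mathsf T\Sigma Z)^{-1}Z^\mathsf T,\qquad G=S+\Gamma,
$$
with $S=0$ if $\ker A$ is trivial. Since $\ker S=\operatorname{range}A^\mathsf T$, we have $G\succ0$. The central quantity of this paper is
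$$
\kappa^\star=\min\left\{s^2\ \middle|\ s^{-1}D\preceq G\preceq sD,\ \ s>0,\ \ D\succ 0\text{ block diagonal}\right\}. \tag{3}
$$
With $D'=sD$ and $\kappa=s^2$, this is the semi-definite program of minimizing $\kappa$ subject to $G\preceq D'\preceq\kappa G$. The minimum is attained by compactness, and it does not depend on $d$. We call a minimizer $D$ an *optimal scaling* and set
$$
\rho=\frac{\sqrt{\kappa^\star}-1}{\sqrt{\kappa^\star}+1}.
$$

---

**Algorithm 1: ALADIN with two matrices**

**Input:** A pair $(x,\lambda)$ with $Ax=b$ and a block diagonal matrix $D\succ0$.

**Initialization:** Set $B_i=\Sigma_i+(D_i+\Gamma_i)^{-1}$.

**Repeat:**

1. For all $i$, find $y_i$ and $g_i\in\partial f_i(y_i)$ such that
$$
y_i-x_i+(D_i-\Gamma_i)\left(g_i+A_i^\mathsf T\lambda-\Sigma_i(y_i-x_i)\right)=0 .
$$
2. Solve the coupled QP
$$
\min_{\Delta y}\ \sum_{i=1}^N\left\{\tfrac12\|\Delta y_i\|_{B_i}^2+\langle g_i,\Delta y_i\rangle\right\}\quad\text{s.t.}\quad A(y+\Delta y)=b\ \mid\ \lambda^+ .
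$$
3. Set $x\leftarrow x^+=y+\Delta y$ and $\lambda\leftarrow\lambda^+$.

---

### 2.1 Implementation details

If $D_i\succ\Gamma_i$, Step 1 is the optimality condition of the usual ALADIN subproblem
$$
\min_{y_i}\ f_i(y_i)+\langle\lambda,A_iy_i\rangle+\tfrac12\langle y_i-x_i,H_i(y_i-x_i)\rangle,\qquad H_i=(D_i-\Gamma_i)^{-1}-\Sigma_i .
$$
This problem is strongly convex even if $H_i$ is indefinite. For general $D_i\succ0$, Step 1 is equivalent to a strongly convex problem in the dual variables, which is given below. The original ALADIN method [11] allows $H_i\ne B_i$, while the variant in [12] with constant matrices has $H_i=B_i$.

**Remark 1** *The SDP (3) can be avoided at a moderate price. Let $\bar G$ be the block diagonal part of $G$. Then $G\preceq N\bar G$, and (3) gives $\bar G\preceq sD\preceq\kappa^\star G$. Thus, a multiple of $\bar G$ is feasible in (3) with $s^2\le N\kappa^\star$, as observed in [6].* ◇

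### 2.2 Relation to Peaceman–Rachford splitting

With any pair $(y,g)$ we associate the variables
$$
u=g-\Sigma y,\qquad v=y-\Gamma u,\qquad z=v+Du,\qquad w=v-Du=(D+\Gamma)(By-g).
$$
The variables of a primal-dual pair $(x,\lambda)$ are those of $(y,g)=(x,-A^\mathsf T\lambda)$. It follows from (2) that
$$
g_i\in\partial f_i(y_i)\iff y_i\in\partial\varphi_i^*(u_i)+\Gamma_iu_i\iff u_i\in\partial\varphi_i(v_i). \tag{4}
$$
Moreover, for every $u$ there is exactly one pair $(x,\lambda)$ with $Ax=b$ and $\Sigma x+u+A^\mathsf T\lambda=0$. It satisfies
$$
x=\bar x-Su,\qquad v=\bar x-Gu, \tag{5}
$$
where $\bar x$ belongs to $u=0$. Therefore, the KKT conditions of (1) are equivalent to
$$
0\in\partial\varphi^*(u)+Gu-\bar x,\qquad \varphi(v)=\textstyle\sum_i\varphi_i(v_i). \tag{6}
$$
As $G\succ0$, this inclusion has a unique solution $u^\star$, and (1) has a unique KKT pair $(x^\star,\lambda^\star)$.

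Step 1 says that $(y,g)$ and $(x,\lambda)$ have the same variable $z$. By (4), its unique solution is obtained by minimizing $\varphi_i^*(u_i)+\frac12\|u_i\|_{D_i}^2-\langle z_i,u_i\rangle$ and setting $y_i=z_i-(D_i-\Gamma_i)u_i$. The stationarity condition of Step 2 says that $(y,g)$ and $(x^+,\lambda^+)$ have the same variable $w$. Thus, Algorithm 1 is Peaceman–Rachford splitting for (6) in the metric $D$.

### 2.3 Tutorial example

Consider the consensus constraint $x_1=\dots=x_N$ with $n_i=1$. Let $f_1$ be $\mu$-strongly convex and possibly non-smooth. For $i\ge2$, let $f_i$ be convex with an $L_i$-Lipschitz gradient. With $\omega=(1+\sum_{i\ge2}L_i/\mu)^{1/2}$, Proposition 2 below yields $\rho^2=(\omega-1)/(\omega+1)$ and the optimal matrices
$$
H_1=(\omega-1)\mu,\quad B_1=(\omega+1)\mu,\qquad H_i=\frac{L_i}{\omega-1},\quad B_i=\frac{L_i}{\omega+1}\quad(i\ge2).
$$

The distinction between $H_i$ and $B_i$ is essential here. Let $f_1$ be the indicator function of $\{0\}$ and let $f_i=0$ for $i\geq 2$, so that $(x^\star,\lambda^\star)=0$. If $B=H\succ0$, the two steps read
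$$
Hy+g=Hx-A^\mathsf T\lambda,\qquad Hx^++A^\mathsf T\lambda^+=Hy-g .
$$
Since $\langle y,g\rangle=0$ and $Ax=Ax^+=0$, the quantity $\|x\|_H^2+\|A^\mathsf T\lambda\|^2_{H^{-1}}$ is conserved. Thus, no constant choice with $B=H$ makes $(x,\lambda)$ converge from a nonzero start. In contrast, for $A=[1,-1]$, $\mu=1$, and $L_2=8$, the matrices above give $(x_1^+,\lambda^+)=(\lambda/4,-2x_1)$, which converges at the rate $\rho=1/\sqrt2$.

## 3 Convergence and optimality

We measure the error by
$$
\mathcal L(x,\lambda)=\|w-w^\star\|^2_{D^{-1}}=\left\|(D+\Gamma)\left(B(x-x^\star)+A^\mathsf T(\lambda-\lambda^\star)\right)\right\|^2_{D^{-1}} .
$$
Section 4.1 shows that this generalizes the Lyapunov function of [12].

**Theorem 1** *Let Assumption 1 hold, let $f_i\in\mathcal F_i$, and let $s^{-1}D\preceq G\preceq sD$. Then, for every $d$, the iterates of Algorithm 1 satisfy*
$$
\mathcal L(x^+,\lambda^+)\le\left(\frac{s-1}{s+1}\right)^2\mathcal L(x,\lambda).
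$$
*For an optimal scaling, the factor is $\rho^2$. Moreover, there is a constant $\gamma_1$, depending only on the structure and on $D$, such that $\|x-x^\star\|^2+\|\lambda-\lambda^\star\|^2\le\gamma_1\mathcal L(x,\lambda)$ whenever $Ax=b$.*

*Proof.* By (5), the variables of $(x,\lambda)$ satisfy
$$
z-z^\star=(D-G)(u-u^\star),\qquad w-w^\star=-(D+G)(u-u^\star).
$$
The eigenvalues $t$ of $D^{-1/2}GD^{-1/2}$ lie in $[1/s,s]$, where $|1-t|/(1+t)\le(s-1)/(s+1)$. Hence,
$$
\|z-z^\star\|_{D^{-1}}\le\frac{s-1}{s+1}\|w-w^\star\|_{D^{-1}}.
$$
Let $u',v'$ be the variables of the pair $(y,g)$ from Step 1. Then $z=v'+Du'$ and $w^+=v'-Du'$. Since $\partial\varphi$ is monotone, (4) implies
$$
\|w^+-w^\star\|_{D^{-1}}^2=\|z-z^\star\|^2_{D^{-1}}-4\langle v'-v^\star,u'-u^\star\rangle\le\|z-z^\star\|_{D^{-1}}^2 .
$$
This proves the contraction. Finally, $u-u^\star$, $x-x^\star$, and $\lambda-\lambda^\star$ are obtained from $w-w^\star$ by multiplication with fixed matrices, which proves the last statement. ◇

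### 3.1 Optimal scalings

The next lemma characterizes optimal scalings of any matrix $G\succ0$. Conditions of this type are classical [9,21]; a proof is included for completeness.

**Lemma 1** *Let $s>1$, let $D$ be block diagonal with $s^{-1}D\preceq G\preceq sD$, and let the subspaces $\Lambda_+=\ker(sD-G)$ and $\Lambda_-=\ker(G-s^{-1}D)$ be nontrivial. The following statements are equivalent.*

*(a) $\kappa^\star=s^2$.*

*(b) No symmetric block diagonal matrix is positive definite on $\Lambda_+$ and negative definite on $\Lambda_-$.*

*(c) There are nonzero matrices $U,V\in\mathbb R^{n\times r}$ with columns in $\Lambda_+$ and $\Lambda_-$, respectively, such that $U_iU_i^\mathsf T=V_iV_i^\mathsf T$ for all $i$. One may take $r=n$.*

*Proof.* Suppose that a matrix $\Delta$ violates (b). For small $t>0$, both $(sD-G)+st\Delta$ and $(G-s^{-1}D)-s^{-1}t\Delta$ are positive definite, because each perturbation is positive definite on the kernel of the semi-definite term. Then $D+t\Delta$ satisfies the inequalities in (3) strictly. Thus, (a) implies (b).

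Next, let $\mathcal X_\pm$ be the set of block diagonal parts of all $X\succeq0$ with range in $\Lambda_\pm$ and $\operatorname{tr}(DX)=1$. These sets are compact and convex. If they are disjoint, there are a symmetric block diagonal $\Delta$ and a number $t$ such that $\operatorname{tr}(\Delta X)>t$ on $\mathcal X_+$ and $\operatorname{tr}(\Delta X)<t$ on $\mathcal X_-$. Then $\Delta-tD$ violates (b). Hence, (b) yields matrices $X_+$ and $X_-$ with equal diagonal blocks, and (c) holds with $U=X_+^{1/2}$ and $V=X_-^{1/2}$.

Finally, (c) implies $\langle U,TU\rangle=\langle V,TV\rangle$ for every block diagonal $T$. If $(\tilde D,\tilde s)$ is feasible in (3), then
$$
s\|U\|_D^2=\|U\|_G^2\le\tilde s\|U\|_{\tilde D}^2=\tilde s\|V\|_{\tilde D}^2\le\tilde s^2\|V\|_G^2=\tilde s^2s^{-1}\|U\|_D^2 .
$$
Thus, $\tilde s\ge s$, which is (a). ◇

For an optimal scaling with $\kappa^\star>1$, both subspaces are nontrivial, since otherwise a multiple of $D$ would be better.

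### 3.2 A lower bound for all decomposition methods

A *query* of agent $i$ is a linear equation $T_1(y)+T_2(g)=r$ that has, for every $f\in\mathcal F_i$, exactly one solution with $g\in\partial f(y)$. The *answer* is $(y,g,f_i(y))$. Examples are proximal steps in an arbitrary positive definite metric, gradient evaluations if $\Gamma_i\succ0$, dual decomposition steps if $\Sigma_i\succ0$, and Step 1 of Algorithm 1.

A *$K$-round method* knows the structure, $d$, and $b$, and it may use a random seed. In each round, every agent poses a sequence of queries to its own function. Each query is a measurable function of the seed, of the answers of all agents in earlier rounds, and of the agent's own earlier answers in the current round. The output $(\hat x,\hat\lambda)$ is a measurable function of the seed and all answers. There is no span assumption and no restriction on messages or on central computation. In particular, the method may update its matrices, use line-search, or store its entire history.

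We take $b=0$ and the initial pair $(0,0)$. Other feasible initial pairs reduce to this case by translating the $f_i$ and adding linear terms.

**Theorem 2** *Let Assumption 1 hold with $\kappa^\star>1$, and let $\mathcal L$ be defined by an optimal scaling $D$. There is a constant $\gamma_2>0$, depending only on the structure and on $D$, with the following property. For all $K\ge1$ and $\epsilon\in(0,1)$, there are $c>0$ and $d_0$ such that, for every $d\ge d_0$ and every $K$-round method with at most $e^{cd}$ queries per agent and round, there are functions $f_i\in\mathcal F_i$ with $\mathcal L(0,0)>0$ for which*
$$
\mathcal L(\hat x,\hat\lambda)\ge(1-\epsilon)\rho^{2K}\mathcal L(0,0)\qquad\text{and}\qquad\|\hat x-x^\star\|^2\ge(1-\epsilon)\gamma_2\rho^{2K}\mathcal L(0,0)
$$
*hold with probability at least $1-\epsilon$ over the seed.*

The idea is to build a chain of levels, each of which carries a copy of the matrices $U$ and $V$. The coupling maps $[U,V]$ to $\rho[U,-V]$ within a level. Since $U_iU_i^\mathsf T=V_iV_i^\mathsf T$, every agent can map its part of $[U,-V]$ isometrically to its part of $[U,V]$ on the next level, but it cannot advance further alone.

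*Proof.* We use the standard estimate [2, Lemma 2.2]
$$
\mathbb P\left(|\langle\zeta,\xi\rangle|\ge t\|\xi\|\right)\le2e^{-d't^2/2} \tag{7}
$$
for a fixed vector $\xi\neq0$ and a vector $\zeta$ that is uniformly distributed on the unit sphere of a $d'$-dimensional subspace.

*Step 1: The chain.* Let $s=\sqrt{\kappa^\star}$ and take $U,V\in\mathbb R^{n\times n}$ from Lemma 1(c). Then
$$
GU=sDU,\qquad GV=s^{-1}DV,\qquad V_i=U_iO_i
$$
for suitable orthogonal matrices $O_i$. Choose $\theta\in(0,1)$ close to $1$ and $J>K$ large, such that the numbers $\alpha_j=(\theta\rho)^{j-1}$ satisfy
$$
\sum_{j=K+1}^J\alpha_j^2\ \ge\ (1-\epsilon/2)\,\rho^{2K}\sum_{j=1}^J\alpha_j^2 . \tag{8}
$$
Let $F=[F_1,\dots,F_J]$, with $F_j\in\mathbb R^{d\times2n}$, be uniformly distributed among the matrices with orthonormal columns and independent of the seed. Define
$$
p_j=[U,V]F_j^\mathsf T,\qquad q_j=[U,-V]F_j^\mathsf T ,
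$$
with block rows $p_{ij}$ and $q_{ij}$. Split $F_j=[F_j',F_j'']$ into halves and set $F_{ij}^\pm=(F_j'\pm F_j''O_i^\mathsf T)/\sqrt2$. Then
$$
p_{ij}=\sqrt2\,U_i(F_{ij}^+)^\mathsf T,\qquad q_{ij}=\sqrt2\,U_i(F_{ij}^-)^\mathsf T. \tag{9}
$$
For each fixed $i$, the matrix
$$
[F_{i1}^+,F_{i1}^-,\dots,F_{iJ}^+,F_{iJ}^-] \tag{10}
$$
is the product of $F$ with a fixed orthogonal matrix. It therefore has the same distribution as $F$. In particular, the $2J$ matrices $p_{ij},q_{ij}$ are mutually $D_i$-orthogonal, with squared $D_i$-norm $t_i=2\|U_i\|^2_{D_i}$.

*Step 2: The functions.* Set
$$
u^\star=\frac12\sum_{j=1}^J\alpha_j(\rho q_j-p_j),\qquad v^\star=\frac12D\sum_{j=1}^J\alpha_j(\rho q_j+p_j).
$$
Since $s=(1+\rho)/(1-\rho)$, we have
$$
G\,[(1-\rho)U,(1+\rho)V]=D\,[(1+\rho)U,(1-\rho)V],
$$
that is, $v^\star=-Gu^\star$. Define the normals
$$
a_{i0}=-p_{i1},\qquad a_{ij}=q_{ij}-\theta p_{i,j+1}\quad(1\le j<J),\qquad a_{iJ}=q_{iJ}.
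$$
By orthogonality, the numbers $\beta_{ij}=\langle a_{ij},v_i^\star\rangle$ are
$$
\beta_{i0}=-\tfrac12t_i,\qquad\beta_{ij}=\tfrac12t_i\rho\alpha_j(1-\theta^2)\quad(1\le j<J),\qquad\beta_{iJ}=\tfrac12t_i\rho\alpha_J .
$$
Neither these numbers nor $R=\|v^\star\|$ depend on $F$ or $d$. If $U_i\ne0$, then $\beta_{ij}>0$ for all $j\ge1$. If $U_i=0$, all $a_{ij}$ and $\beta_{ij}$ vanish. For $1\le k\le J+1$, consider the compact convex sets
$$
C_i^k=\left\{v\ \middle|\ \|v\|\le R,\ \ \langle a_{ij},v\rangle\le\beta_{ij}\ \text{ for }0\le j<k\right\},
$$
which contain $v_i^\star$. Let $f_i^k\in\mathcal F_i$ be given by (2), with $\varphi_i$ the indicator function of $C_i^k$. The hard instance is $f_i=f_i^{J+1}$.

All halfspace constraints are active at $v_i^\star$, and $\alpha_{j+1}=\theta\rho\alpha_j$ gives
$$
u_i^\star=\tfrac12a_{i0}+\tfrac12\sum_{j=1}^J\rho\alpha_ja_{ij}.
$$
Thus, $u_i^\star$ lies in the normal cone of $C_i^{J+1}$ at $v_i^\star$. As $\bar x=0$, it follows that $u^\star$ solves (6). From $w^\star=v^\star-Du^\star$ and $x^\star=-Su^\star$, we obtain
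$$
D^{-1/2}w^\star=\sum_{j=1}^J\alpha_jY_1F_j^\mathsf T,\qquad x^\star=\sum_{j=1}^J\alpha_jY_2F_j^\mathsf T, \tag{11}
$$
where $Y_1=D^{1/2}[U,V]$ and $Y_2=\frac12S[(1-\rho)U,(1+\rho)V]$. Clearly, $Y_1\ne0$. If $Y_2$ were zero, then $SU=SV=0$, and
$$
s\|U\|_D^2=\|U\|^2_\Gamma=\|V\|^2_\Gamma=s^{-1}\|V\|_D^2=s^{-1}\|U\|_D^2
$$
would contradict $s>1$. We set $\gamma_2=\|Y_2\|^2/\|Y_1\|^2$.

*Step 3: One level per round.* Consider an auxiliary run of the method, in which the queries of agent $i$ in round $k$ are answered by $f_i^k$. This function depends only on $F_1,\dots,F_{k-1}$ and $F_{ik}^+$. By induction, all answers of the first $k$ rounds are determined by the seed and $F_1,\dots,F_k$. Moreover, the answers of agent $i$ in round $k$ are determined by the seed and by the columns of (10) up to and including $F_{ik}^+$.

Fix one such answer with $U_i\neq0$, let $v\in C_i^k$ be its associated variable, and condition on these determining quantities. Every later column of (10) is then uniformly distributed on the unit sphere of a subspace of dimension at least $d-2nJ$. For $j\ge k$, the normal $a_{ij}$ involves only later columns. By (9), $\langle a_{ij},v\rangle$ is a sum of at most $2n$ inner products of such columns with fixed vectors of norm at most $\sqrt2\|U\|R$. Hence, (7) gives
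$$
\mathbb P\left(\langle a_{ij},v\rangle\ge\beta_{ij}\right)\le4n\,e^{-c_1(d-2nJ)}
$$
with a constant $c_1>0$ that is independent of $d$ and of the method. Set $c=c_1/2$. There are at most $NKJe^{cd}$ combinations of an answer and an index $j$. Thus, for large $d$, with probability at least $1-\epsilon/2$, every answer of the auxiliary run has $v\in C_i^{J+1}$.

On this event, the auxiliary run is the actual run. Indeed, if $u$ is normal to $C_i^k$ at a point $v\in C_i^{J+1}\subseteq C_i^k$, then it is also normal to $C_i^{J+1}$. By (4), the pair $(y,g)$ solves the same query for $f_i$, and that solution is unique. The function values agree, too, because in both cases
$$
h_i(y)=\langle y,u\rangle-\varphi_i^*(u)-\tfrac12\|u\|_{\Gamma_i}^2=\tfrac12\|u\|^2_{\Gamma_i}.
$$

*Step 4: The remaining error.* The output of the auxiliary run is determined by the seed and $F_1,\dots,F_K$. By (11), each of the two errors $D^{-1/2}(\hat w-w^\star)$ and $\hat x-x^\star$ has the form $\xi-\eta$. Here, $\xi$ is determined by the same quantities, and
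$$
\eta=\sum_{j>K}\alpha_jYF_j^\mathsf T,\qquad\|\eta\|^2=\|Y\|^2\sum_{j>K}\alpha_j^2 ,
$$
with $Y=Y_1$ or $Y=Y_2$. For $\xi\neq0$, we have
$$
\|\xi-\eta\|^2\ge\|\eta\|^2-\langle\xi/\|\xi\|,\eta\rangle^2 .
$$
The last inner product is a sum of at most $2nJ$ inner products of columns of $F_{K+1},\dots,F_J$ with conditionally fixed vectors of norm at most $\|Y\|$. By (7), for large $d$, both errors satisfy $\|\xi-\eta\|^2\ge(1-\epsilon/2)\|\eta\|^2$ with probability at least $1-\epsilon/2$. This inequality is trivial if $\xi=0$.

Since $\mathcal L(0,0)=\|Y_1\|^2\sum_j\alpha_j^2$, Step 3 and (8) show that both claimed inequalities hold with probability at least $1-\epsilon$ over $F$ and the seed. Consequently, they hold with this probability for some fixed $F$. ◇

Theorems 1 and 2 together show that the best guaranteed reduction of $\mathcal L$ in $K$ rounds tends to $\rho^{2K}$ as $d\to\infty$. Algorithm 1 attains this factor with one query per agent and round, for all $K$ at once. The same exponential rate is optimal for the primal error. If $\kappa^\star=1$, Algorithm 1 is exact after one round.

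**Remark 2** *Step 3 shows that the undiscovered constraints hold strictly or are vacuous. Hence, the graphs of $\partial f_i^k$ and $\partial f_i$ agree near every answer. Theorem 2 therefore remains valid if the answers also contain Hessians or other local derivatives, wherever these exist.* ◇

**Remark 3** *Hiding a chain behind random directions is a standard technique [14,22], and chains shared by two groups of agents appear in [1]. The new ingredient is a chain in which the agents share each level according to the certificate from Lemma 1. There is an analogy with robust control, where scaling bounds become exact for time-varying perturbations [20].* ◇

## 4 Case studies

This section evaluates (3) analytically. An algorithm is called *optimal* if it attains the bound of Theorem 2.

### 4.1 Uniform condition numbers

Suppose that the curvature of each $f_i$ lies between $\Sigma_i\succ0$ and $\kappa\Sigma_i$, with a common $\kappa>1$. Then $\Gamma=\Sigma^{-1}/(\kappa-1)$. The choice $D=\sqrt\kappa\,\Gamma$ gives
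$$
H_i=B_i=\sqrt\kappa\,\Sigma_i ,
$$
so that Algorithm 1 is the method of [12] with constant matrices. For $Ax=b$, substitution yields
$$
\mathcal L(x,\lambda)=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\left(\|x-x^\star\|_H^2+\|\lambda-\lambda^\star\|_M^2\right),\qquad M=AH^{-1}A^\mathsf T,
$$
which is a multiple of the Lyapunov function in [12]. Let $P$ be the orthogonal projector onto the range of $\Sigma^{-1/2}A^\mathsf T$. We call the $n$ eigenvalues of its diagonal blocks $P_{11},\dots,P_{NN}$ the *leverages*.

**Proposition 1** *In this setting, let $A$ have full row rank with $0<m<n$. Then $\kappa^\star\le\kappa$. Equality holds, and the method of [12] with $H_i=\sqrt\kappa\,\Sigma_i$ is optimal, if and only if no symmetric block diagonal matrix is positive definite on $\ker P$ and negative definite on $\operatorname{range}P$. In particular, equality holds unless exactly $m$ leverages are greater than $1/2$ and all others are smaller than $1/2$.*

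*Proof.* We have $\Sigma^{1/2}G\Sigma^{1/2}=I-P+I/(\kappa-1)$. Thus, $D=\sqrt\kappa\,\Gamma$ is feasible in (3) with $s=\sqrt\kappa$, and $\Lambda_+=\Sigma^{1/2}\ker P$ and $\Lambda_-=\Sigma^{1/2}\operatorname{range}P$. The equivalence follows from Lemma 1.

Suppose that a matrix $\Delta$ with the stated definiteness exists, and set $W=I-2P$. Then
$$
W\Delta+\Delta W=2(I-P)\Delta(I-P)-2P\Delta P\succ0 .
$$
Taking diagonal blocks gives $\bar W\Delta+\Delta\bar W\succ0$ for the block diagonal part $\bar W$ of $W$. By the inertia theorem [15], symmetric matrices $X,Y$ with $XY+YX\succ0$ are nonsingular and have the same inertia. Hence, $\bar W$ has the inertia of $W$, with $m$ negative and $n-m$ positive eigenvalues. ◇

For example, consider a flow problem on a connected graph with a cycle, with one agent per edge and $\Sigma=I$. The leverages are the effective resistances of the edges. If they are all equal, as on complete graphs and rings, the method of [12] is optimal. The threshold $1/2$ and the polygon condition below also occur in the ellipsoid fitting problem of [18].

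### 4.2 Consensus

Let $N\ge2$, $n_i=1$, and $\ker A=\operatorname{span}\{\mathbf 1\}$. Suppose that the curvature of $f_i$ lies in $[\mu_i,L_i]$, with $\mu_i\geq 0$ and $\mu=\sum_i\mu_i>0$. Order the widths $\delta_i=L_i-\mu_i>0$ decreasingly, where only $\delta_1$ may be infinite, and set $\delta'=\sum_{i\ge2}\delta_i$.

**Proposition 2** *If $\delta_1\le\delta'$, then $\kappa^\star=\sum_iL_i/\sum_i\mu_i$. If $\delta_1>\delta'$, then*
$$
\kappa^\star=\frac{1+\tau}{1-\tau},\qquad\tau=\left(1+\frac\mu{\delta_1}\right)^{-1/2}\left(1+\frac{\mu}{\delta'}\right)^{-1/2}.
$$
*In the second case, $\kappa^\star<\sum_iL_i/\sum_i\mu_i$ and $\kappa^\star\le4(1+\delta'/\mu)$.*

*Proof.* Here, $G=\mathbf 1\mathbf 1^\mathsf T/\mu+\Gamma$ with $\Gamma=\operatorname{diag}(1/\delta_i)$.

Let $\delta_1\le\delta'$ and $\kappa=1+(\delta_1+\delta')/\mu$. The Cauchy–Schwarz inequality gives $\Gamma\preceq G\preceq\kappa\Gamma$. For $D=\sqrt\kappa\,\Gamma$, the space $\Lambda_+$ is spanned by $(\delta_1,\dots,\delta_N)^\mathsf T$, and $\Lambda_-=\mathbf 1^\perp$. Since $\delta_1\le\delta'$, the $\delta_i$ are the side lengths of a closed, possibly degenerate, polygon. Thus, there are unit vectors $o_i\in\mathbb R^2$ with $\sum_i\delta_io_i=0$. The rows $U_i=(\delta_i,0)$ and $V_i=\delta_io_i^\mathsf T$ satisfy Lemma 1(c).

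Now let $\delta_1>\delta'$, and define
$$
D_1^0=\frac1\mu+\frac1{\delta_1},\qquad D_i^0=\frac{1+\delta'/\mu}{\delta_i}\quad(i\ge2).
$$
On the space $\{\xi\mid\xi_1=0,\ \mathbf 1^\mathsf T\xi=0\}$, the matrix $(D^0)^{-1}G$ acts as multiplication by $\mu/(\mu+\delta')$. This number lies in $[1-\tau,1]$, because $\delta_1>\delta'$.

The $D^0$-orthogonal complement of that space is spanned by the first unit vector and by $(0,\delta_2,\dots,\delta_N)^\mathsf T$. Normalize these two vectors in the $D^0$-norm and call them $e$ and $e'$. Then $\|e\|_G=\|e'\|_G=1$ and $\langle e,Ge'\rangle=\tau$. The remaining eigenvalues are therefore $1\pm\tau$, with eigenvectors $U=e+e'$ and $V=e-e'$. Their entries agree up to signs, so Lemma 1(c) shows that $D=\sqrt{1-\tau^2}\,D^0$ is optimal.

The two inequalities follow from
$$
\frac1\tau\ge1+\frac{\mu}{\sqrt{\delta_1\delta'}}>1+\frac{2\mu}{\delta_1+\delta'}\qquad\text{and}\qquad 1-\tau^2\ge\frac{\mu}{\mu+\delta'} .\qquad ◇
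$$

Thus, the compensation seen in the tutorial example of [12] has a sharp threshold. It occurs exactly when one agent holds more than half of the total curvature uncertainty. In that case, $\kappa^\star$ stays bounded however non-smooth this agent is. Otherwise, local computation does not improve on the condition number of the summed objective.

### 4.3 Two groups of agents

A common way to obtain lower bounds is to split the agents into two groups [1,19]. Merging each group into a single agent gives a problem of the form (1) with $N=2$. Let $\kappa_{\rm cut}$ be the largest value of (3) over all such merged problems. By Theorem 1, a lower bound that remains valid after merging can only certify the rate associated with $\kappa_{\rm cut}$.

**Proposition 3** *Under Assumption 1 with $N\geq2$, we have $\kappa_{\rm cut}\le\kappa^\star\le\kappa_{\rm cut}^2$. For every even $N\geq 2$, there is a structure with $N+1$ agents that satisfies Assumption 1, $\kappa^\star\ge N^2/3$, and $\kappa_{\rm cut}\le15N$.*

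*Proof.* Describe a splitting by a block diagonal matrix $\sigma$ with blocks $\pm I$, and let $k_\sigma$ be the least number with $\sigma G\sigma\preceq k_\sigma G$. Every scaling of the merged problem commutes with $\sigma$, so its value in (3) is at least $k_\sigma$. A multiple of $G+\sigma G\sigma$ attains this value, as in [8]. Hence, $\kappa_{\rm cut}=\max_\sigma k_\sigma\le\kappa^\star$. Averaging
$$
\kappa_{\rm cut}^{-1}G\preceq\sigma G\sigma\preceq\kappa_{\rm cut}G
$$
over all $\sigma$ gives the same inequalities for the block diagonal part of $G$. Thus, $\kappa^\star\le\kappa_{\rm cut}^2$.

For the example, let $N=2\nu$. Choose symmetric, orthogonal, pairwise anticommuting matrices $O_1,\dots,O_\nu$, for instance,
$$
O_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(\nu-i)} .
$$
Set $O_{\nu+i}=-O_i$, $U_i=I/\sqrt N$, and $V_i=O_i/\sqrt N$. Then $[U,V]$ has orthonormal columns. Anticommutation shows that the spectral norm of $U^\mathsf T\sigma V$ is at most $\sqrt{2/N}$ for all $\sigma$. Define
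$$
G_0=I+(N-1)UU^\mathsf T-(1-1/N)VV^\mathsf T .
$$
Lemma 1(c), with $D=I$ and $s=N$, gives $\kappa^\star(G_0)=N^2$. On the other hand, write any vector as $\xi=Va+\xi'$ with $V^\mathsf T\xi'=0$. Then
$$
\|\sigma\xi\|_{G_0}^2\le\|\xi\|^2+N\|U^\mathsf T\sigma\xi\|^2\le5\|a\|^2+(2N+1)\|\xi'\|^2\le5N\|\xi\|_{G_0}^2 .
$$
Hence, $\kappa_{\rm cut}(G_0)\le5N$.

It remains to realize $G_0$ by a structure. Let $\Sigma_i=\Gamma_i=0$ for $i=1,\dots,N$. Add an agent $0$ with $\Sigma_0=I$ and $\Gamma_0=3I$, coupled by $x_0=G_0^{-1/2}(x_1;\dots;x_N)$. Assumption 1 holds, and
$$
G=\begin{pmatrix}4I&G_0^{1/2}\\G_0^{1/2}&G_0\end{pmatrix}
$$
lies between $\frac12$ and $\frac32$ times $\operatorname{diag}(4I,G_0)$. Therefore, $\kappa^\star$ and $\kappa_{\rm cut}$ differ from their values for $G_0$ by a factor of at most $3$. ◇

In this example, a fixed reduction of the error takes order $N$ rounds or more, whereas no splitting into two groups certifies more than order $\sqrt N$. The averaging argument and the role of the exponent two are known from similarity problems for group representations [17].

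## 5 Conclusions

This paper has determined the minimax linear rate of decomposition methods for every affine coupling and all curvature bounds that satisfy Assumption 1. The rate is given by the scaling problem (3). A solution of this problem provides the matrices of an optimal ALADIN method, and its optimality certificate provides a hard instance for all other methods.

The algorithm requires the curvature bounds as input, and the lower bound requires $d$ to be large relative to the number of rounds. Theorem 2 therefore does not exclude faster methods in a fixed low dimension, or superlinear local convergence under the additional regularity assumed in [12].
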